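# Two-Sided Representative Sets of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate extreme points SVM of Nandan, Khargonekar and Talathi trains on a weighted subset whose convex combinations reproduce the data. No bound on the size of this subset was given, and its classifier was proved accurate only under an assumption that can fail. We add one requirement: the data must also reproduce the weighted subset. Such a *two-sided* representative set preserves every convex loss, and we determine its optimal size. For $N$ vectors in the unit ball of $\mathbb R^D$, with $D$ fixed and every residual at most $\delta$, the worst-case size is
$$\Theta\Big(\min\Big\{N,\ \ \delta^{-D/2}\sqrt{\log(2+N\delta^{D/2})},\ \ \delta^{-(D+1)/2}\Big\}\Big).$$
This holds for the linear, polynomial and Gaussian kernels. One subset, computed deterministically in time linear in $N$, serves all smooth kernels and all penalty parameters. We also find the optimal size for unbounded data and relative error.

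## 1. Introduction

A support vector machine (SVM) is seldom trained only once. The penalty, the kernel width and often the loss are chosen by search, so it is valuable to shrink a large dataset before these choices are made.

Let $x_1,\dots,x_N\in\mathbb R^D$ have labels $y_i\in\{-1,1\}$, and let $\phi$ map into a Hilbert space $\mathbb H$. The SVM objective, and its version on a subset with weights $\beta_t$, are
$$F_1(w,b)=\tfrac12\|w\|^2+\frac CN\sum_{i=1}^N\big(1-y_i(\langle w,\phi(x_i)\rangle+b)\big)_+ ,$$
$$F_2(w,b)=\tfrac12\|w\|^2+\frac CN\sum_{t=1}^M\beta_t\big(1-y_t(\langle w,\phi(x_t)\rangle+b)\big)_+ .$$

Nandan et al. (2013) choose the subset so that each $\phi(x_i)$ is within $\delta$ of a convex combination of selected vectors of its class. Their tolerance is $\epsilon=\delta^2$. Each vector then passes on its weight according to the coefficients of that combination. They prove that the minimizer of $F_2$ is nearly optimal for $F_1$, provided its dual solution can be lifted to the full dataset. This leaves open whether a small subset of this kind can be accurate unconditionally, and how small it can be.

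*This paper answers both questions by requiring the convex representation to hold in both directions.* Define
$$M_*(N,\delta)=\delta^{-D/2}\,\min\{\log(2+N\delta^{D/2}),\,1/\delta\}^{1/2}. \tag{1}$$
We prove the following:

- Every dataset in the unit ball has a two-sided representative set of size $O(M_*)$, valid for all smooth kernels at once.
- For every $C$, a two-sided set satisfies the conclusion of Corollary 4 of Nandan et al., without its assumption. It also gives a multiplicative guarantee.
- Some datasets require $\Omega(\min\{N,M_*\})$ representatives, even if these may be arbitrary vectors of $\mathbb H$.

The contributions are of three kinds.

- *Theoretical:* Theorem 4 shows that, in any normed space, two-sided compression is governed by the least trace of a stationary Markov chain with small drift. Theorem 7 bounds this trace.
- *Algorithmic:* The algorithm TwoSidedRS uses one pass over the data, followed by linear programs whose dimensions do not depend on $N$ (Theorem 8). The same method gives one subset that preserves regression error in all $L_p$ and Orlicz norms (Theorem 9).
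- *Optimality:* Theorems 10 and 11 match both upper bounds, including their logarithmic factors.

Section 2 reviews earlier work. Section 3 defines two-sided sets and derives their properties, and Section 4 constructs them. Section 5 proves the lower bounds, and Section 6 discusses the results.

## 2. Related Work

Earlier reductions preserve either the convex hull of the data or a sum of losses.

### 2.1 Approximation of the convex hull

*Polytope approximation* gives Hausdorff error $\delta$ with $O(\delta^{-(D-1)/2})$ facets or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975). The $\varepsilon$-kernels of Agarwal et al. (2004) are the affine-invariant version. Blum et al. (2016) approximate the smallest such subset in high dimension. None of these controls how mass is distributed inside the hull.

*Convex order* accounts for mass. With zero residual, the weights of Nandan et al. define a martingale coupling, so the subset dominates the data on convex functions (Strassen, 1965). Dual quantization (Pagès and Wilbertz, 2012) also uses this one direction. Gozlan et al. (2017) study transport costs built from barycentric residuals.

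### 2.2 Approximation of the loss

*Grid rounding* gives a two-sided set of size $O(\delta^{-D})$. We know of no better earlier bound.

*Random sampling* approximates the means of all Lipschitz convex functions to order $M^{-2/D}$ when $D>4$, by the entropy bound of Bronshtein (1976). It does not beat $M^{-1/2}$ in any dimension, and it misses rare extreme vectors. Katscher et al. (1996) study optimal quadrature of convex functions for Lebesgue measure.

*Coresets for a specified loss* are known for the SVM (Tukan et al., 2021), including dimension-free sampling bounds for regularized classification (Alishahi et al., 2026). These can be much smaller than our sets, but their size depends on the loss and the regularization. Braverman et al. (2019) treat all ordered weighted clustering objectives simultaneously.

*Several of our tools are borrowed.* Trace minimization over self-representations is from Bittorf et al. (2012). The stopping rule in Theorem 4 is the local rule of Lovász and Winkler (1995). Lemma 5 uses Macbeath-type regions (Ewald et al., 1970) and the pairing of primal and polar volumes of Arya et al. (2012). Repeated reduction by a constant fraction is standard (Chazelle and Matoušek, 1996), as is the use of Auerbach bases in regression (Dasgupta et al., 2009).

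## 3. Analysis of two-sided representative sets

Throughout, $\mathbb B$ is the unit ball of $\mathbb R^D$ and $0<\delta\le1$. Implied constants depend only on $D$ unless stated otherwise. A stochastic matrix is nonnegative with row sums one, and weights are row vectors.

### 3.1 Definition of the representative set

A weighted set $(z,m)$ is a finite family of vectors $z_i$ in a normed space, with weights $m_i>0$. Write $(z,m)\to_\delta(z',m')$ if some stochastic matrix $\Gamma$ satisfies
$$m\Gamma=m',\qquad \Big\|z_i-\sum_t\Gamma_{it}z'_t\Big\|\le\delta\quad\text{for every } i. \tag{2}$$
Multiplying the matrices shows that tolerances add under composition.

Two weighted sets are *$\delta$-equivalent* if (2) holds in both directions. A *two-sided $\delta$-representative set* is a weighted subset that is $\delta$-equivalent to the data with unit weights. Repeated data vectors are allowed, and the two label classes are reduced separately.

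The sets of Nandan et al. satisfy only the direction from the data to the subset. This is not enough, even with $\delta=0$. Take the linear kernel on $\mathbb R$. Let the positive class consist of $-2$, $2$ and $V-2$ copies of $1$, and let the negative class be its mirror image. Each class is represented exactly by its extreme points $\pm2$.

By symmetry, $F_2$ has a minimizer with $b=0$. Its mean loss there is $1-w(V-2)/V$ on $[0,\frac12]$ and increases afterwards. For $V\ge4$ and $C\ge1$ the optimal slope is therefore $w=\frac12$. However, $F_1(\frac12,b)\ge C(V-2)/(2V)$ for all $b$, while $F_1(1,0)=\frac12+3C/V$.

To treat all kernels together we use the lifting
$$\psi(x)=(x,\|x\|^2)\in\mathbb R^{D+1}.$$
For $x_0\in\mathbb B$, define the affine function
$$q_{x_0}(x,t)=t-2\langle x_0,x\rangle+\|x_0\|^2=(t-\|x\|^2)+\|x-x_0\|^2. \tag{3}$$
Its gradient has norm at most $3$, and $q_{x_0}(\psi(x))=\|x-x_0\|^2$.

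### 3.2 Properties of the representative set

**Theorem 1** *Let $(z,m)\to_\delta(z',m')$, let $\ell$ be convex, and put $\ell^\delta(z)=\sup_{\|e\|\le\delta}\ell(z+e)$. Then*
$$\sum_i m_i\,\ell(z_i)\le\sum_t m'_t\,\ell^\delta(z'_t).$$

**Proof.** Write $z_i=\sum_t\Gamma_{it}(z'_t+\tau_i)$ with $\|\tau_i\|\le\delta$. Apply Jensen's inequality, multiply by $m_i$ and sum. ∎

For equivalent sets, each total loss is thus bounded by a perturbed version of the other. The next theorem transfers equivalence from $\psi$ to other feature maps.

**Theorem 2** *Let $\phi:\mathbb B\to\mathbb H$ be twice continuously differentiable, with $\|\phi'(x)v\|\le A_1\|v\|$ and $\|\phi''(x)[v,v]\|\le A_2\|v\|^2$. Weighted subsets of $\mathbb B$ that are $\delta$-equivalent under $\psi$ are $(A_1+\frac32A_2)\delta$-equivalent under $\phi$.*

**Proof.** Let $\gamma$ be a probability vector with $\|\sum_t\gamma_t\psi(x_t)-\psi(x)\|\le\delta$. Then $\|\sum_t\gamma_tx_t-x\|\le\delta$, and (3) gives $\sum_t\gamma_t\|x_t-x\|^2\le3\delta$. Average the first-order Taylor expansions of $\phi(x_t)$ about $x$. ∎

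For the Gaussian kernel $e^{-g\|x-x'\|^2}$, one may take $A_1=\sqrt{2g}$ and $A_2=\sqrt{12}\,g$. A set built for the largest $g$ in a search therefore serves all smaller values.

**Corollary 3** *Suppose each class is replaced by a two-sided $\delta$-representative set in $\mathbb H$. For any $C>0$, let $(w_1,b_1)$ and $(w_2,b_2)$ minimize $F_1$ and $F_2$. Then:*

1. $F_1(w_2,b_2)-F_1(w_1,b_1)\le 2C\sqrt C\,\delta$.
2. *If $r=\delta\max\{\|w_1\|,\|w_2\|\}<1$ and $\theta=(1-\delta\|w_2\|)^{-1}$, then*
$$F_1(\theta w_2,\theta b_2)\le(1-r)^{-4}F_1(w_1,b_1).$$

**Proof.** For the hinge loss, $\ell^\delta$ replaces the margin $1$ by $1+\delta\|w\|$. Theorem 1 in both directions gives $|F_1(w,b)-F_2(w,b)|\le C\delta\|w\|$. By strong duality, $\|w_j\|^2$ is at most the sum of the dual variables, which is at most $C$. Together with $F_2(w_2,b_2)\le F_2(w_1,b_1)$, this proves part 1.

If $\delta\|w\|<1$ and $\theta=(1-\delta\|w\|)^{-1}$, then $1+\delta\|\theta w\|=\theta$. Theorem 1 then gives $F_1(\theta w,\theta b)\le\theta^2F_2(w,b)$, and the same with $F_1$ and $F_2$ exchanged. Apply the first inequality at $(w_2,b_2)$ and the second at $(w_1,b_1)$. ∎

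## 4. Computation of the representative set

The construction discards a fixed fraction of the vectors in each round. A Markov chain on the current vectors determines which ones are discarded and where their weight goes.

### 4.1 Removing vectors with a stationary chain

An *$\varepsilon$-chain* on a weighted set $(z,m)$ is a square stochastic matrix $Q$ with
$$mQ=m,\qquad \Big\|\sum_jQ_{ij}z_j-z_i\Big\|\le\varepsilon\quad\text{for every }i.$$
The vector inside the norm is the *drift* at $i$. The identity is always such a chain, and we seek one with small trace. The following routine uses it to discard vectors.

> **$m'$ = Thin($m,Q$)**
> 1. Set $G=\{i:Q_{ii}\le\frac12\}$, and $p_{ij}=Q_{ij}+m_jQ_{ji}/m_i$ for $i\ne j$.
> 2. Color $G$ with 16 colors, one index at a time. Give $i$ the color that minimizes the sum of $p_{ij}+p_{ji}$ over earlier $j$ of that color.
> 3. Call $i\in G$ good if the sum of $p_{ij}$ over other $j$ of its color is at most $\frac14$. Let $T$ be a largest set of good indices of one color.
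> 4. Set $o=m_T(I-Q_{TT})^{-1}$ on $T$ and $o=0$ elsewhere. Return $m'=m+o(Q-I)$, discarding zero weights.

**Theorem 4** *Let $(z,m)$ be a weighted set of $n$ vectors in any normed space.*

1. *If it is $\varepsilon$-equivalent to some weighted set of $M$ vectors, then it has a $2\varepsilon$-chain of trace at most $M$.*
2. *If $Q$ is an $\varepsilon$-chain of trace at most $n/4$, then Thin returns a $4\varepsilon$-equivalent subset of at most $63n/64$ vectors. No surviving weight decreases.*

**Proof.** For part 1, let $\Gamma$ and $\Gamma'$ be the matrices of the two directions, and take $Q=\Gamma\Gamma'$. Its trace equals that of the $M\times M$ stochastic matrix $\Gamma'\Gamma$.

For part 2, the trace bound gives $|G|\ge n/2$, and stationarity gives $\sum_jp_{ij}\le2$. The sum of $p_{ij}$ over ordered pairs of equal color is therefore at most $2|G|/16$. At least half of $G$ is good, so $|T|\ge n/64$. By the choice of $T$,
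$$Q_{TT}\mathbf 1\le\tfrac34\mathbf 1,\qquad m_TQ_{TT}\le\tfrac34m_T. \tag{4}$$
Hence $o=\sum_{k\ge0}m_TQ_{TT}^k$ satisfies $0\le o\le4m$. The vector $m'$ vanishes on $T$ and equals $m+oQ\ge m$ elsewhere.

We obtain both directions of (2) by stopping the chain. The expected displacement at a stopping time is the expected sum of the drifts along the way. Its norm is thus at most $\varepsilon$ times the expected number of steps.

*From $m$ to $m'$.* Stop at the first state outside $T$, possibly the initial one. By (4), the expected number of steps from every state is at most $4$. With initial weights $m$, the occupation measure of $T$ is $o$ and the stopped weights are $m'$.

*From $m'$ to $m$.* Put $\kappa=4m-o\ge0$. At each visit to $i$, stop with probability
$$s_i=\frac{m_i}{m_i+\kappa_i}\ge\frac15,$$
and otherwise take a step. Again the expected number of steps from every state is at most $4$.

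With initial weights $m'$, the visit measure is the unique solution of $v=m'+v\,\mathrm{diag}(1-s)\,Q$. Since $mQ=m$,
$$m'+\kappa Q=(m+oQ-o)+(4m-oQ)=m+\kappa.$$
The solution is therefore $v=m+\kappa$, and the stopped weight at $i$ is $v_is_i=m_i$. ∎

### 4.2 Two packing bounds

In this subsection $x_1,\dots,x_n\in\mathbb B$, $z_i=\psi(x_i)$ and $0<\varepsilon\le1$. For $f\in\mathbb R^n$ and a set $S$ of indices, put
$$f_S^*(u)=\max_{i\in S}\big(\langle u,z_i\rangle-f_i\big),$$
with $f^*_\emptyset=-\infty$. Write $f^*$ when $S$ contains all indices. The first lemma is the source of the square root in (1).

**Lemma 5** *Let $\mathcal L$ be a set of $J$ positive numbers. For every $f$ there is a set $S$ of size $O(\varepsilon^{-D/2}\sqrt J)$ such that*
$$f_S^*(u)\ge f^*(u)-\varepsilon\Lambda\qquad\text{whenever }\Lambda\in\mathcal L\text{ and }\|u\|\le\Lambda. \tag{5}$$

**Proof.** Start with $S=\emptyset$ and take the numbers $\Lambda\in\mathcal L$ in increasing order. While some $u$ violates (5) for the current $\Lambda$, add an index $i$ attaining $f^*(u)$, and record $u_i=u$ and $\Lambda_i=\Lambda$. Each added index is new, so the process ends with (5) satisfied. It remains to bound $|S|$.

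*Separation.* For $i,j\in S$ define
$$a_i(z)=\langle u_i,z\rangle-f^*(u_i)-\Lambda_i\,q_{x_i}(z),\qquad \Delta_{ij}=f_j-a_i(z_j).$$
The affine function $a_i$ has gradient $v_i$ with $\|v_i\|\le4\Lambda_i$. It satisfies $a_i(z_i)=f_i$ and
$$\Delta_{ij}\ge\Lambda_i\|x_i-x_j\|^2\ge0. \tag{6}$$
If $i$ was added after $j$, then $\Delta_{ij}>\varepsilon\Lambda_i$ and $\Lambda_i\ge\Lambda_j$. So for all $i\ne j$,
$$\langle v_j-v_i,\,z_j-z_i\rangle=\Delta_{ij}+\Delta_{ji}>\varepsilon\max\{\Lambda_i,\Lambda_j\}. \tag{7}$$

*Regions.* Put $p=D+1$ and $\eta=\varepsilon/(64(p+1))$. Let $K_i$ be the compact convex set of points $z=(x,t)$ satisfying
$$t\ge\|x\|^2-4\eta,\qquad q_{x_i}(z)\le3\eta,\qquad a_l(z)-a_i(z)\le4\eta(\Lambda_i+\Lambda_l)\quad\text{for all }l\in S.$$
By (3), (6) and the gradient bounds, $K_i$ contains the ball of radius $\eta$ about $z_i$. By (3), every $K_i$ lies in the shell
$$\{(x,t):\ \|x\|\le4,\ -4\eta\le t-\|x\|^2\le3\eta\},$$
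whose volume is $O(\eta)$. John's theorem gives a point $c_i$ and an origin-centered ellipsoid $E_i$ with $c_i+E_i\subseteq K_i\subseteq c_i+pE_i$.

*The sets $c_i+\frac12E_i$ are disjoint.* Suppose $z$ belongs to those of $i$ and $j$, with $i\ne j$. The affine function
$$h=4\eta(\Lambda_i+\Lambda_j)+a_i-a_j$$
is nonnegative on $K_i$. Its linear part is therefore at most $h(c_i)$ in absolute value on $E_i$. Hence $h(z)\ge h(c_i)/2$ and $h(z_i)\le(p+1)h(c_i)$.

Since $z\in K_j$, we also have $h(z)\le8\eta(\Lambda_i+\Lambda_j)$. Thus
$$\Delta_{ji}\le h(z_i)\le16(p+1)\eta(\Lambda_i+\Lambda_j)\le\tfrac\varepsilon2\max\{\Lambda_i,\Lambda_j\}.$$
The same bound holds for $\Delta_{ij}$, contradicting (7). Consequently
$$\sum_{i\in S}\mathrm{vol}(E_i)=O(\eta). \tag{8}$$

*Within one scale, the polar regions are disjoint.* Fix $\Lambda\in\mathcal L$. For $i$ with $\Lambda_i=\Lambda$, let
$$P_i=v_i+\frac{\eta\Lambda}{5p}E_i^\circ,$$
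where $E_i^\circ$ is the polar ellipsoid. Take two such indices $i\ne j$ and put $s=(\Delta_{ij}+\Delta_{ji})/(\eta\Lambda)$. By (7), $s\ge1$.

The point $z'=z_i+(z_j-z_i)/s$ lies in $K_i$, as the three constraints show:

- It lies on or above the paraboloid, by convexity.
- By (6), $q_{x_i}(z')=\|x_i-x_j\|^2/s\le\eta$.
- Each $a_l-a_i$ is at most $0$ at $z_i$ and at most $\Delta_{ij}$ at $z_j$, hence at most $\eta\Lambda$ at $z'$.

It follows that $z_j-z_i\in2ps\,E_i$, and likewise $z_j-z_i\in2ps\,E_j$. If $P_i$ met $P_j$, then
$$s\eta\Lambda=\langle v_j-v_i,\,z_j-z_i\rangle\le2\cdot\frac{\eta\Lambda}{5p}\cdot2ps=\tfrac45s\eta\Lambda,$$
which is impossible.

Since $K_i$ contains a ball of radius $\eta$, the ellipsoid $E_i$ contains the centered ball of radius $\eta/p$. So each $P_i$ lies in the centered ball of radius $5\Lambda$. Comparing volumes and summing over the $J$ scales gives
$$\sum_{i\in S}\mathrm{vol}(E_i^\circ)=O(J\eta^{-p}). \tag{9}$$

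The product $\mathrm{vol}(E_i)\,\mathrm{vol}(E_i^\circ)$ depends only on $p$. By Cauchy–Schwarz, (8) and (9) give $|S|^2=O(J\eta^{1-p})=O(J\varepsilon^{-D})$. ∎

**Lemma 6** *Scan the vectors in any order. Keep the first, and then each $z_i$ at distance more than $\varepsilon$ from the convex hull of those already kept. Then $O(\varepsilon^{-(D+1)/2})$ vectors are kept.*

**Proof.** For the current nonempty set $S\subset\mathbb B$ of kept points, let
$$\Phi(S)=\int_{\|y\|\le2}\mathrm{dist}(y,S)\,dy=O(1).$$
Suppose $x$ is kept next. Separation gives a unit vector $(u,\lambda)$ with $\langle(u,\lambda),\psi(s)-\psi(x)\rangle\le-\varepsilon$ for all $s\in S$. Setting $v=u+2\lambda x$, we have $\|v\|\le3$ and
$$\langle v,s-x\rangle\le\|s-x\|^2-\varepsilon.$$

Consider $y=x+tv/2+e$ with $t\in[\frac14,\frac12]$ and $\|e\|\le\sqrt\varepsilon/4$. Then $\|y\|\le2$, and for all $s\in S$,
$$\|s-y\|^2-\|x-y\|^2\ge\tfrac\varepsilon4+\tfrac12\|s-x\|^2-2\|e\|\,\|s-x\|\ge\tfrac\varepsilon8 .$$
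Put $R=\|v\|+\sqrt\varepsilon$. Since $\|x-y\|\le R$, adding $x$ lowers $\mathrm{dist}(y,S)$ by $\Omega(\varepsilon/R)$. These points $y$ fill a tube of volume $\Omega(R\varepsilon^{(D-1)/2})$. So each addition lowers $\Phi$ by $\Omega(\varepsilon^{(D+1)/2})$. ∎

### 4.3 Existence of a chain with small trace

**Theorem 7** *There is $c_0=c_0(D)\ge1$ with the following property. Let $n$ points of $\mathbb B$ have weights $m_i\ge1$ with sum $N$, and let $0<\varepsilon\le1$. If*
$$n\ge c_0\,\varepsilon^{-D/2}\min\{\log(2N/n),\,1/\varepsilon\}^{1/2},$$
*then their images under $\psi$ have a $4\varepsilon$-chain of trace at most $n/4$.*

**Proof.** Let $\mathcal Q$ be the compact convex set of stochastic matrices whose drifts have norm at most $4\varepsilon$. By the minimax theorem,
$$\min_{Q\in\mathcal Q,\ mQ=m}\operatorname{tr}Q=\sup_{f\in\mathbb R^n}\ \min_{Q\in\mathcal Q}\ \sum_i\Big[Q_{ii}+m_i\big((Qf)_i-f_i\big)\Big]. \tag{10}$$
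Fix $f$. The rows of $Q$ can now be chosen independently. Call the bracket the cost of row $i$. We give two choices of $Q$.

*First choice.* Put $J=\lceil\log_2(8N/n)\rceil$ and apply Lemma 5 with $\mathcal L=\{2^{-k}/\varepsilon:0\le k\le J\}$. For $\|u\|\le1/\varepsilon$, the smallest $\Lambda\in\mathcal L$ with $\Lambda\ge\|u\|$ satisfies $\varepsilon\Lambda\le2\varepsilon\|u\|+2^{-J}$. Since $f^*(u)\ge\langle u,z_i\rangle-f_i$, (5) gives, for each $i$,
$$\min_{j\in S}\big[f_j-f_i-\langle u,z_j-z_i\rangle\big]-2\varepsilon\|u\|\le2^{-J}.$$

Replace the minimum over $j$ by a minimum over probability vectors $\pi$ on $S$. The expression is linear in $\pi$ and concave in $u$, so by minimax one $\pi$ works for all $\|u\|\le1/\varepsilon$. With $r=\|\sum_j\pi_jz_j-z_i\|$, maximizing over $u$ gives
$$\sum_j\pi_jf_j-f_i+\frac{(r-2\varepsilon)_+}{\varepsilon}\le2^{-J}. \tag{11}$$

If $r\le4\varepsilon$, take $\pi$ as row $i$. Its cost is at most $\mathbf 1[i\in S]+m_i2^{-J}$.

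If $r>4\varepsilon$, let row $i$ follow $\pi$ with probability $4\varepsilon/r$ and stay at $i$ otherwise. Its drift has norm $4\varepsilon$. Since $r-2\varepsilon\ge r/2$, (11) gives $(Qf)_i-f_i\le2^{-J}-2$. As $m_i\ge1$, the cost is at most $m_i2^{-J}$.

The total cost is therefore at most
$$|S|+N2^{-J}\le O\big(\varepsilon^{-D/2}\sqrt{\log(2N/n)}\big)+n/8.$$

*Second choice.* Apply Lemma 6 in order of increasing $f_i$. Kept indices stay in place, at cost $1$ each. Every other index moves to a convex combination of earlier indices with drift at most $\varepsilon$, at nonpositive cost. The total is $O(\varepsilon^{-(D+1)/2})$.

For large $c_0$, one of the two totals is at most $n/4$. Now apply (10). ∎

### 4.4 Combining the steps

In the following algorithm, $c_1=c_1(D)$ is a sufficiently large constant.

> **$(X^*,\beta)$ = TwoSidedRS($X,\delta$)**
> 1. Impose a grid of side $\delta/(12\sqrt D)$. Keep one data vector from each occupied cell, weighted by the number of vectors in that cell.
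> 2. While the number $n$ of remaining vectors exceeds $c_1M_*(N,\delta)$:
>    - (a) By linear programming, minimize $\max_i\|\sum_jQ_{ij}\psi(x_j)-\psi(x_i)\|_\infty$ over stochastic $Q$ with $mQ=m$ and $\operatorname{tr}Q\le n/4$.
>    - (b) Replace $m$ by Thin($m,Q$).
>    - (c) Round the partial sums of $m$ down to multiples of $n^{-2}$.
> 3. Return the remaining vectors and their weights.

**Theorem 8** *For any $N$ vectors in $\mathbb B$, TwoSidedRS returns a two-sided $\delta$-representative set under $\psi$, of size $O(M_*(N,\delta))$. It uses $O(N)$ arithmetic operations, plus time polynomial in $\delta^{-D}$, $\log N$ and the bit length of a data vector.*

**Proof.** The map $\psi$ is $3$-Lipschitz on $\mathbb B$, so step 1 gives a $\delta/4$-equivalent set of $O(\delta^{-D})$ vectors. All steps preserve the total weight $N$ and keep surviving weights at least $1$.

Consider a round with $n>c_1M_*$, and put
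$$s=2c_0M_*/n\le1,\qquad \varepsilon_n=\delta\,s^{2/(D+1)}.$$
Since $n\ge\delta^{-D/2}$, we have $\log(2N/n)\le2\log(2+N\delta^{D/2})$. Hence
$$c_0\,\varepsilon_n^{-D/2}\min\{\log(2N/n),1/\varepsilon_n\}^{1/2}\le\sqrt2\,c_0M_*/s\le n.$$
By Theorem 7, step 2(a) finds a $4\sqrt{D+1}\,\varepsilon_n$-chain. By Theorem 4, step 2(b) adds $O(\varepsilon_n)$ to the tolerance.

Step 2(c) changes each weight by at most $n^{-2}$. Moving only the surplus weight shows that it adds $O(n^{-2})$ to the tolerance.

Each round multiplies $n$ by at most $63/64$, so these errors are bounded by geometric series. Their total is $O(\delta\,c_1^{-2/(D+1)})$, which is at most $3\delta/4$ for large $c_1$.

Step 1 takes $O(N+\delta^{-D})$ operations. There are $O(\log(2/\delta))$ linear programs, each with $O(\delta^{-2D})$ variables. Step 2(c) keeps the bit length of the weights at $O(\log N)$. ∎

Theorems 8 and 2 together supply the hypothesis of Corollary 3, with tolerance $(A_1+\frac32A_2)\delta$, for every smooth kernel and every $C$.

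### 4.5 Unbounded data and relative error

For a finitely supported probability measure $\mu$ on $\mathbb R^D$, and a probability measure $\rho$ with finite mean, define
$$h_\mu(\rho)=\sup\mathbb E\langle X,U\rangle,\qquad V_\mu(\rho)=\sup\mathbb E|\langle X,U\rangle| .$$
The suprema are over couplings of $X\sim\mu$ and $U\sim\rho$. These quantities cover several learning problems.

- If $U=u$ with probability $\alpha$ and $U=0$ otherwise, then $h_\mu/\alpha$ is the support function of a reduced convex hull. These hulls determine the soft-margin classifier (Bennett and Bredensteiner, 2000).
- If $\rho$ is supported on multiples of a vector $\theta$, then $V_\mu$ is an ordered weighted sum of the residuals $|\langle X,\theta\rangle|$. Every $L_p$ or Orlicz norm of the residuals is a supremum of such sums.
- For general $\rho$, $h_\mu(\rho)$ is the cross term in the quadratic optimal transport cost.

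**Theorem 9** *Let $\mu$ be the empirical measure of any $N$ vectors in $\mathbb R^D$. There is a probability measure $\nu$ on $O(\delta^{-D/2}\log(2+N\delta^{D/2}))$ of these vectors such that, for every $\rho$,*
$$|h_\nu(\rho)-h_\mu(\rho)|\le\delta V_\mu(\rho),\qquad |V_\nu(\rho)-V_\mu(\rho)|\le\delta V_\mu(\rho). \tag{12}$$

**Proof.** We describe one round. Let $\mu$ now denote the current measure $m/N$ on $n$ vectors, with all $m_i\ge1$. Group the vectors into bands with weights in $[2^k,2^{k+1})$.

The first $L=\lfloor\log_2(2N/n)\rfloor+1$ bands contain at least $n/2$ vectors. Those with at least $n/(4L)$ members therefore contain at least $n/4$ vectors in total. We thin each of these large bands.

Let $\mu_k$ be $\mu$ conditioned on band $k$. The function $g_k(u)=\mathbb E_{\mu_k}|\langle X,u\rangle|$ is the support function of a symmetric convex body in the span of the band. Auerbach's lemma gives a basis $e_l$ of this span, contained in the body, whose coordinate functionals $\xi_l$ have maximum $1$ on the body. Thus
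$$|\langle e_l,u\rangle|\le g_k(u),\qquad \mathbb E_{\mu_k}\|\xi(X)\|\le D. \tag{13}$$

At least half of the band's weight, and hence a quarter of its vectors, satisfy $\|\xi(x)\|\le2D$. Apply Theorems 7 and 4 to these vectors. Use the coordinates $\xi(x)/(2D)$, padded with zeros if necessary, and divide the weights by $2^k$. The logarithm in Theorem 7 is then $O(1)$, so we may take $\varepsilon=O((L/n)^{2/D})$ whenever $n/L$ exceeds a constant.

Over all large bands, this removes at least $n/1024$ vectors and gives a measure $\mu'$. By (13), every residual $\tau$ in band $k$, in either direction of (2), satisfies
$$|\langle\tau,u\rangle|\le\varepsilon'g_k(u),\qquad \varepsilon'=O\big((L/n)^{2/D}\big).$$

Couple $U\sim\rho$ with a vector drawn from $\mu$ or from $\mu'$, and let $k$ be the band that vector had at the start of the round. Each band has the same mass under both measures. Drawing $\tilde X$ afresh from $\mu_k$ therefore gives $\tilde X\sim\mu$, and
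$$\mathbb E\,g_k(U)=\mathbb E|\langle\tilde X,U\rangle|\le V_\mu(\rho).$$
Now move the coupled vector to the other measure using the matrix in (2), and apply Jensen's inequality. This shows that $h$ and $V$ each change by at most $\varepsilon'V_\mu(\rho)$.

Repeat while $n>c\,\delta^{-D/2}\log(2+N\delta^{D/2})$. Throughout, $L=O(\log(2+N\delta^{D/2}))$ and $n$ decreases geometrically. For large $c$, the values $\varepsilon'$ sum to at most $\delta/2$. The total change is at most $e^{\delta/2}-1\le\delta$ times the original $V_\mu(\rho)$. ∎

## 5. Lower bounds

We now construct datasets on which both size bounds are attained.

### 5.1 Bounded data

**Theorem 10** *Let $\phi:\mathbb B\to\mathbb H$ be continuously differentiable, with injective derivative at some interior point. For all sufficiently small $\delta$ and all $N\ge2$, there is a dataset of at most $N$ vectors in $\mathbb B$ with the following property. Every weighted set in $\mathbb H$ that is $\delta$-equivalent to its image has $\Omega(\min\{N,M_*(N,\delta)\})$ vectors. The constants depend only on $\phi$ and $D$.*

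**Proof.** Project $\mathbb H$ orthogonally onto the range of the injective derivative. By the inverse function theorem, the projected image of $\mathbb B$ contains a ball of some radius $r>0$. Projection preserves (2). It therefore suffices to treat the identity map on $\mathbb B$, with tolerance $\varepsilon=\delta/r$.

Let $1\le\lambda\le1/(25\varepsilon)$. Take the spheres on which $\|x\|^2/2$ runs through $[\frac18,\frac12]$ in steps of $5\sqrt{\varepsilon/\lambda}$. On each, choose a maximal $5\sqrt\varepsilon$-separated set. This gives $n=\Theta(\varepsilon^{-D/2}\sqrt\lambda)$ points.

Put $f(x)=e^{\lambda\|x\|^2/2}$ and give $x_i$ the multiplicity $m_i=\lceil e^{\lambda/2}/f(x_i)\rceil$. Then
$$e^{\lambda/2}\le m_if(x_i)\le2e^{\lambda/2}. \tag{14}$$
For $i\ne j$, write $a=\lambda(\|x_j\|^2-\|x_i\|^2)/2$. We have
$$f(x_j)-f(x_i)-\langle\nabla f(x_i),x_j-x_i\rangle=f(x_i)\Big[e^a-1-a+\tfrac\lambda2\|x_j-x_i\|^2\Big]\ge\tfrac{25}3\varepsilon\lambda f(x_i). \tag{15}$$
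On a common sphere, the last term in the bracket gives the inequality. On different spheres, use $|a|\ge5\sqrt{\varepsilon\lambda}$ and $e^a-1-a\ge\min\{a^2,1\}/3$.

Suppose the data are $\varepsilon$-equivalent to $M$ vectors. Merging repeated vectors is a $0$-equivalence, so Theorem 4 gives a $2\varepsilon$-chain $Q$ on $(x,m)$ with $\operatorname{tr}Q\le M$.

Multiply (15) by $m_iQ_{ij}$ and sum. The function values cancel by stationarity, and $\|\nabla f(x_i)\|\le\lambda f(x_i)$. Hence
$$\tfrac{25}3\sum_im_if(x_i)(1-Q_{ii})\le2\sum_im_if(x_i).$$
By (14), $n-\operatorname{tr}Q\le\frac{12}{25}n$, so $M\ge n/2$. The argument applies equally to any subset of the $n$ points.

The total multiplicity is at most $c\,\varepsilon^{-D/2}e^\lambda$ for some $c=c(D)$. Choose
$$\lambda=\min\{1/(25\varepsilon),\ \log(N\varepsilon^{D/2}/c)\}$$
if this is at least $1$. Otherwise $N=O(\varepsilon^{-D/2})$. In that case take $\lambda=1$, so that $m_i\le2$, and retain $\min\{n,\lfloor N/2\rfloor\}$ of the points. ∎

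The hypothesis on $\phi$ holds for the linear, inhomogeneous polynomial and Gaussian kernels.

### 5.2 Unbounded data

The next proof uses the geometric sequence of scales familiar from lower bounds for $k$-means quantization (see Bhattacharya et al., 2022).

**Theorem 11** *For all sufficiently small $\delta$ and all $N$, there is a dataset of at most $N$ vectors for which every finitely supported $\nu$ satisfying (12) has $\Omega(\min\{N,\delta^{-D/2}\log(2+N\delta^{D/2})\})$ atoms.*

**Proof.** Let $A^2$ and $B^2$ be the second moments of $\mu$ and $\nu$, and let $h=h_\mu(\nu)=h_\nu(\mu)\le AB$. Taking $\rho=\mu$ and $\rho=\nu$ in (12) gives
$$A^2-h\le\delta A^2,\qquad B^2-h\le\delta AB.$$
Thus $B\le2A$, and some coupling of $X\sim\mu$ and $Y\sim\nu$ satisfies
$$\mathbb E\|X-Y\|^2=A^2+B^2-2h\le3\delta A^2. \tag{16}$$

Let $G$ be a maximal $10\sqrt\delta$-separated subset of $\{1\le\|x\|\le2\}$, so that $|G|=\Theta(\delta^{-D/2})$. For $0\le k<L$, include each point of $4^kG$ with multiplicity $16^{L-1-k}$. There are $n=L|G|$ distinct points. Their total multiplicity is $N_0\le16^L|G|$, and $A^2\le4n\,16^{L-1}/N_0$.

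For small $\delta$, the open balls of radius $5\sqrt\delta\,4^k$ about the points of $4^kG$ are disjoint over all $k$. If $\nu$ has at most $n/2$ atoms, at least half of these balls contain none. Then
$$\mathbb E\|X-Y\|^2\ge\tfrac{25}2\,\delta n\,16^{L-1}/N_0>3\delta A^2,$$
contradicting (16).

Take $L=\lfloor\log_{16}(N/|G|)\rfloor$ if this is positive. Otherwise take $L=1$ and retain $\min\{N,|G|\}$ points of $G$. ∎

## 6. Discussion

*In fixed dimension, approximate extreme points with barycentric weights can preserve every convex loss, and the number required is now known up to constant factors.* The table compares three requirements in the input space, for $N\ge\delta^{-D}$.

| Preserved to tolerance $\delta$ | Optimal size |
|---|---|
| Convex hull (classical) | $\delta^{-(D-1)/2}$ |
| Weighted data, in both directions of (2) | $\delta^{-D/2}\min\{\log N,1/\delta\}^{1/2}$ |
| Unbounded data, with relative error (12) | $\delta^{-D/2}\log N$ |

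By Theorem 2, smooth non-linear kernels change only the constant in the second row. Nandan et al. recomputed their representative set for each kernel width, which is no longer necessary.

The results have limits. The sizes are exponential in $D$. Theorem 10 shows that this is unavoidable for two-sided sets, but it is not a lower bound for one fixed loss. The constants are not optimized, and no experiments are reported.

Theorem 4 involves no dimension. It shows that the trace criterion describes a single round of reduction, up to absolute constants, on every dataset. Whether the whole sequence of rounds can be made nearly optimal for each individual dataset remains open.
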